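# Guaranteed Descent and Permanent Forgetting in Square Loss Training of Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent (GD) with the square loss on two-layer ReLU networks and orthogonally separable data. Wang and Ma showed that one step sorts all neurons by class, after which the loss falls during an early stage. We determine how much progress is guaranteed when training continues. Let $\Gamma$ be the average length of the two class means. In the limit of small learning rate, GD always removes a fraction $\Gamma$ of the loss, and no larger fraction is guaranteed. On some datasets with exactly linear labels, the training accuracy reaches 100% and then falls permanently to within $\epsilon$ of $\Gamma$, however wide the network. If all label-signed correlations are at least $\mu\ge 4/5$, the worst-case fraction of forgotten samples is exactly $\big(\frac{1-\sqrt\mu}{1+\sqrt\mu}\big)^2$. The examples use an avalanche that converts almost all residual error into dead samples.

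## 1 Introduction

Orthogonally separable data are a standard model of an easy classification problem. Inputs of the same class form acute or right angles, and inputs of different classes form obtuse or right angles. On such data, Wang and Ma [1] described GD through a *neuron partition*. After one step, each neuron is active on exactly the class matching the sign of its output weight.

For exponential-type losses, they proved that this partition persists and that the loss tends to zero. For the square loss, their argument stops when an output first exceeds its label in magnitude. At that moment a residual changes sign, and samples of one class begin to pull against each other. This suggests two questions:

> *When square loss training continues beyond the early stage,*
> *1. How much of the loss is GD certain to remove?*
> *2. Can correctly classified samples be lost forever? If so, how many?*

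The answers depend on the average length $\Gamma\in(0,1]$ of the two class means. A second version uses a lower bound $\mu$ on the correlations $y_iy_jx_i^\top x_j$, through

$$\rho(\mu)=\frac{1-\sqrt\mu}{1+\sqrt\mu}.$$

**Main Theorem 1** (Informal statement of Theorems 4.1 and 4.2). *For every learning rate $\eta\le0.01$, the loss falls by $\Omega(\Gamma)$ in $\Theta(1/(\eta\Gamma))$ iterations. As $\eta\to0$, the remaining fraction of the loss and the final training error are at most $1-\Gamma$. If $\mu\ge4/5$, they are at most $\rho(\mu)^2$.*

**Main Theorem 2** (Informal statement of Theorem 5.1 and Corollary 5.2). *Both $1-\Gamma$ and $\rho(\mu)^2$ are sharp. There are datasets, fitted exactly by two neurons, on which GD first classifies every sample correctly and then converges to a local minimum where almost this fraction of the samples activates no neuron. This holds for all sufficiently small learning rates, uniformly in the width.*

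So in the worst case, all the guaranteed progress is made while the neurons are still sorted. Training accuracy can fall from 100% to below 1%. Tight clustering limits the damage, but for every $\mu<1$ a positive fraction of the samples can be lost.

## 2 Related Work

Phuong and Lampert [2] introduced orthogonal separability, and Min, Mallada and Vidal [3] quantified neuron alignment in terms of $\mu$. Both papers use exponential-type losses. For the square loss, the guarantee we know of under this assumption alone is the early stage bound of [1].

Global convergence with the square loss is known for orthogonal inputs [4] and weakly interacting inputs [5]. It is also known when every input lies within $45^\circ$ of a teacher neuron [6]. Our examples show that orthogonal separability and linear labels together do not suffice.

The closest negative result is due to Boursier and Flammarion [7]. They give a regression problem with three positively correlated inputs on which arbitrarily wide networks converge to the linear least squares fit. Holzmüller and Steinwart [8] found a related failure. In both cases a nonlinear target is underfitted. Lai et al. [9] give a local minimum caused by a sample that is inactive from the start. Here the target is linear, the lost samples were first learned, and the worst-case loss is determined exactly. We borrow the word "forgetting" from [10].

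Several tools are classical: layer balancedness [11], the chain rule for limits of subgradient methods [12], and Łojasiewicz-type bounds on path length. The potential in Appendix B.3 comes from the time-warped mirror flow of Azulay et al. [13]. The number $1/(1-\rho^2)$ is the Kantorovich constant of $[\sqrt\mu,1]$. The avalanche is inspired by load transfer in fibre bundles [14].

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\sigma(a)=a_+=\max\{a,0\}$, with $\sigma'(0)=0$. Iterations are indexed by $t$. A dot denotes differentiation in the rescaled time $\tau=\eta t$. The letter $s\in\{+,-\}$ denotes a sign.

### 3.2 Problem settings

As in [1, Section 4.1], both layers are trained:

$$f(x;\theta)=\sum_{k=1}^m a_k\sigma(b_k^\top x),\qquad \mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n\big(f(x_i;\theta)-y_i\big)^2,$$

$$\theta(t+1)=\theta(t)-\eta\nabla\mathcal L(\theta(t)),\qquad \eta\le0.01.$$

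Let $\operatorname{Err}(\theta)$ be the fraction of samples with $y_if(x_i;\theta)\le0$. Then $\operatorname{Err}\le2\mathcal L$, and the zero predictor has loss $1/2$. Put $z_i=y_ix_i$.

**Assumption 3.1.** (i) The inputs are unit vectors in $\mathbb R^d$. Each class $I_\pm=\{i:y_i=\pm1\}$ has $n/2$ elements, and $z_i^\top z_j\ge0$ for all $i,j$.

(ii) There is $\mu_0\in(0,1]$ such that, for almost every $v$ and every $i$, some $j$ satisfies $v^\top x_j>0$ and $z_i^\top z_j\ge\mu_0$.

This is Assumption 4.1 of [1] for unit inputs, except that (ii) is required only almost everywhere. Our examples satisfy (ii) for every $v\ne0$. Define

$$G_s=\Big\|\frac1n\sum_{i\in I_s}z_i\Big\|\le\frac12,\qquad \Gamma=G_++G_-,\qquad \gamma_2=G_+^2+G_-^2 .$$

The constant $\gamma_2$ is the one used in [1].

Let $K_s$ be the set of neurons whose initial output weight has sign $s$. Put $m_s=|K_s|$, $q_s=m_s/m$ and $\iota=\eta\mu_0/(4n)$. An initialization is **admissible** if

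- $a_k(0)=\pm1/\sqrt m$ and $q_+,q_-\ge1/4$;
- $\|b_k(0)\|\le\iota/\sqrt m$, and the condition in (ii) holds at each $v=b_k(0)$.

The initialization of [1] uses independent uniform signs and $b_k(0)\sim\mathcal N(0,\frac{\kappa^2}{md}I)$. By Hoeffding's inequality and Gaussian concentration, it is admissible with probability at least $1-\delta$ whenever

$$m\ge8\log(4/\delta),\qquad \kappa\le\frac{\iota}{1+\sqrt{2\log(2m/\delta)/d}} .$$

## 4 Guaranteed Descent

### 4.1 Fixed learning rate

**Theorem 4.1.** *Suppose Assumption 3.1 holds and the initialization is admissible. Let $G=\max\{G_+,G_-\}$ and $T=\lfloor0.8/(\eta G)\rfloor$. Then $\operatorname{Err}(\theta(t))=0$ for $1\le t\le T+1$, and*

$$\mathcal L(\theta(T+1))\le\tfrac12-0.13\sqrt{\gamma_2}.$$

### 4.2 Small learning rate

Fix the data and the width. A **limit trajectory** is a locally uniform limit $\bar\theta$ of the paths $\tau\mapsto\theta(\lfloor\tau/\eta\rfloor)$, along a sequence of admissibly initialized runs with $\eta\to0$. Every such sequence has a convergent subsequence (Lemma B.1).

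**Theorem 4.2.** *Under Assumption 3.1, the loss is nonincreasing along every limit trajectory. Its limit $\mathcal L_\infty$ satisfies:*

*(i) $2\mathcal L_\infty\le1-\Gamma$.*

*(ii) If $z_i^\top z_j\ge\mu$ for all $i,j$, where $4/5\le\mu<1$, then $2\mathcal L_\infty\le\rho(\mu)^2$.*

*The same bounds hold for $\limsup_{\tau\to\infty}\operatorname{Err}(\bar\theta(\tau))$.*

### 4.3 Discussion

The descent certified by [1, Corollary 4.3] is at most $0.193\gamma_2-0.0111$, which is negative for $\gamma_2<0.057$. Theorem 4.1 follows the early stage for longer and certifies a larger descent on every dataset. It also removes the dependence of the width on $n$. Since $\sqrt{\gamma_2}\le\Gamma\le\sqrt{2\gamma_2}$, the next section shows that $\sqrt{\gamma_2}$ is the correct order even with unlimited training.

## 5 Permanent Forgetting

One construction gives both lower bounds.

**Theorem 5.1.** *Let a random variable $p$ take two values $0<p_1<p_2<1$ with positive rational probabilities. Put $Q=(\mathbb Ep)^2/\mathbb Ep^2$. Fix a rational $S\in(Q,1)$ and $0<\epsilon<p_1^2$. There is a dataset satisfying Assumption 3.1, with $d=n-1$, such that*

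$$\min_{i,j}z_i^\top z_j\ge p_1^2-\epsilon,\qquad|\Gamma-\mathbb Ep|\le\epsilon,\qquad y_i=w_0^\top x_i\ \text{ for some }w_0\text{ and all }i.$$

*Moreover, there are $\eta_0,\tau_1>0$ and a set $I_0$ of $(1-S)n$ samples, half from each class, with the following properties. For every $\eta\le\eta_0$, every width and every admissible initialization:*

*(a) $\mathcal L(\theta(t))\ge(1-S)/2$ for all $t\ge0$.*

*(b) $b_k(t)^\top x_i<0$ for all $k$, all $i\in I_0$ and all $t\ge\tau_1/\eta$.*

*(c) GD converges to a local minimum that fits every sample outside $I_0$ exactly.*

The network $\sigma(w_0^\top x)-\sigma(-w_0^\top x)$ has zero loss on these data, so this local minimum is spurious. By Theorem 4.1, all samples of $I_0$ are classified correctly throughout the early stage. They end with output zero, so a fixed tie-breaking label recovers only half of them.

**Corollary 5.2.** *Fix any width $m\ge2$. Over each family of datasets below satisfying Assumption 3.1, and over their limit trajectories, the suprema of $2\mathcal L_\infty$ and of $\limsup_\tau\operatorname{Err}$ are as follows.*

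| Family | Each supremum |
|---|---|
| $\Gamma\ge\Gamma_0$, where $0<\Gamma_0<1$ | exactly $1-\Gamma_0$ |
| $\min z_i^\top z_j\ge\mu$, where $4/5\le\mu<1$ | exactly $\rho(\mu)^2$ |
| $\min z_i^\top z_j\ge\mu$, where $0<\mu<4/5$ | between $\rho(\mu)^2$ and $1-\sqrt\mu$ |

## 6 Proof Sketch and Techniques

### 6.1 Main techniques in the proofs of Theorems 4.1 and 4.2

Let $\lambda$ be the path norm of the neurons of sign $s$. While $\lambda<1$, no output of that class can overshoot, and the force on these neurons is at least $G_s(1-\lambda)$. Increasing $\lambda$ by $d\lambda$ dissipates at least this force times $d\lambda$, even if the neurons rotate. Integration gives a descent of $G_s/2$ per class.

For tight clusters, we compare with a linear predictor whose residuals are at most $\rho$ in magnitude. A potential function shows that the partition cannot change before the loss reaches $\rho^2/2$.

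### 6.2 Proof outline of Theorem 5.1

The best linear fit of the label $1$ from the scalar feature $p$ leaves mean squared error $1-Q$. We add a weak second feature that fits a mass $S$ of *survivors* exactly. The remaining samples form many small groups, which the second feature pushes towards output zero.

Each group resists until it dies. Its death releases enough force to kill the next group. We space the groups so that the loss keeps decreasing, although very little (Lemma C.1). Almost all of the error $1-Q$ then ends up on dead samples.

A single planar neuron rotates monotonically through this avalanche (Lemma C.2). We lift the planar points to unit vectors and show that all neurons of a network follow that motion, with estimates independent of the width.

## 7 Conclusion and Future Work

On orthogonally separable data, the class means determine exactly how much square loss training is guaranteed to achieve. The same quantity determines how many learned samples it can forget.

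The sharp upper bounds concern the small learning rate limit. We give no explicit values for $n$ and $\eta_0$ in Theorem 5.1. Whether $\rho(\mu)^2$ is also the exact answer for $\mu<4/5$ remains open.

## A Proof details of Theorem 4.1

### A.1 Preparation

For $k\in K_s$, put $\alpha_k=sa_k$ and $\beta_k=sb_k$. With $r_i=1-y_if(x_i;\theta)$, one step of GD is

$$\alpha_k^+=\alpha_k+\eta\beta_k^\top F_k,\qquad\beta_k^+=\beta_k+\eta\alpha_kF_k,\qquad F_k=\frac1n\sum_{i:\,b_k^\top x_i>0}r_iz_i. \tag{1}$$

Let $\Lambda_s=\sum_{k\in K_s}\alpha_k\|\beta_k\|$. If all $\alpha_k$ are positive, neurons of the other sign can only increase the residuals on $I_s$. Hence

$$r_i\ge1-\Lambda_s\qquad(i\in I_s). \tag{2}$$

Call $K_s$ **sorted** if $\alpha_k>0$ and $\beta_k^\top z_i>0$ for all $k\in K_s$ and all $i$. Its neurons are then active exactly on $I_s$, and they share the force $F_s=\frac1n\sum_{i\in I_s}r_iz_i$. Since $z_i^\top z_j\ge0$, nonnegative residuals on $I_s$ give

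$$G_s\min_{I_s}r_i\le\|F_s\|\le G_s\max_{I_s}r_i. \tag{3}$$

The next lemma is the argument of [1, Lemma A.4], applied to one class at a time.

**Lemma A.1.** *At $t=1$, both signs are sorted, $|\sqrt m\,\alpha_k-1|\le0.001$ and $\sqrt m\|\beta_k\|\le0.012$. If $K_s$ is sorted and $r_i\ge0$ on $I_s$, then the next step keeps $K_s$ sorted and does not decrease its $\alpha_k$.*

*Proof.* Initially $|r_i-1|\le\iota\le0.00125$. Assumption 3.1 gives $F_k^\top z_i\ge(1-\iota)\mu_0/n$, so

$$\sqrt m\,\beta_k(1)^\top z_i\ge-\iota+4\iota(1-\iota)>0.$$

The size bounds follow from (1) and $\|F_k\|\le1+\iota$. For the last claim, $F_s^\top z_i\ge0$ and $\beta_k^\top F_s\ge0$. ∎

### A.2 Early stage descent

Put $\chi_t=\eta G(t-1)$, which is at most $0.8$ for $t\le T+1$. We claim that for $1\le t\le T+1$, both signs are sorted and

$$\sqrt m\,\alpha_k\le1.001\cosh(\chi_t+0.012),\qquad\sqrt m\|\beta_k\|\le1.001\sinh(\chi_t+0.012). \tag{4}$$

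Lemma A.1 gives the case $t=1$. By convexity on $[0,0.8]$, (4) implies

$$\Lambda_s\le0.5015\,q_s\sinh(2\chi_t+0.024)\le q_s(0.02+1.51\chi_t)<0.93. \tag{5}$$

Thus $0<r_i<1$. In particular $\operatorname{Err}=0$, the next iterate is sorted, and $\|F_s\|\le G$. The claim at $t+1$ now follows from (1), since $1\le\cosh(\eta G)$ and $\eta G\le\sinh(\eta G)$.

The segment between consecutive iterates consists of sorted states obeying (4) with $0.8$ in place of $\chi_t$. On it, the loss is smooth, $|r_i|\le1$, $\|\nabla f\|^2\le\|\theta\|^2<3$ and $\|\nabla^2f\|\le1$. Hence $\|\nabla^2\mathcal L\|\le4$. By (2) and (3), step $t\in\{1,\dots,T\}$ lowers the loss by at least

$$0.98\,\eta\|\nabla\mathcal L\|^2\ge0.978\,\eta\sum_sq_sG_s^2(1-\Lambda_s)^2.$$

By (5), the average of $\Lambda_s$ over these steps is at most $0.624q_s$. Also $q(1-0.624q)^2\ge0.178$ on $[1/4,3/4]$, and $\eta GT\ge0.795$. By Jensen's inequality, the total descent is at least

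$$0.978\cdot0.178\cdot0.795\,\gamma_2/G\ge0.13\sqrt{\gamma_2}.$$

Since $\mathcal L(\theta(1))\le1/2$, the theorem follows. ∎

## B Proof details of Theorem 4.2

### B.1 Preparation

**Lemma B.1.** *Every sequence of admissibly initialized runs with $\eta\to0$ has a subsequence converging to a limit trajectory. Along any limit trajectory,*

$$\mathcal L(\bar\theta(\tau))=\frac12-\int_0^\tau\|\dot{\bar\theta}\|^2,\qquad\alpha_k=\sqrt{1/m+\|\beta_k\|^2}. \tag{6}$$

*Proof.* Pass to a subsequence with fixed initial signs. Fix a horizon $H$, and stop each run when $\|\theta\|$ exceeds $2+\sqrt H$. The stopped runs move $O(\eta)$ per step. Along a further subsequence, the paths converge uniformly and the activation indicators converge weak-* to functions $\chi_{ki}(\tau)\in[0,1]$.

Up to the limiting stopping time,

$$\dot\alpha_k=\beta_k^\top F_k,\qquad\dot\beta_k=\alpha_kF_k,\qquad F_k=\frac1n\sum_i\chi_{ki}r_iz_i,$$

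with $\alpha_k(0)=1/\sqrt m$ and $\beta_k(0)=0$. This gives the second identity in (6).

Where $b_k^\top x_i\ne0$, the function $\chi_{ki}$ equals the activation indicator. A Lipschitz function has derivative zero almost everywhere on its zero set. Therefore $\frac d{d\tau}\sigma(b_k^\top x_i)=\chi_{ki}\dot b_k^\top x_i$ almost everywhere, and the chain rule gives the first identity.

That identity implies $\|\bar\theta(\tau)\|\le1+\sqrt{\tau/2}$. So for small $\eta$, no run is stopped before $H$. A diagonal argument in $H$ finishes the proof. ∎

### B.2 Proof of part (i)

Fix $s$, and consider the times before $\Lambda_s$ first reaches $1$. On any compact interval of such times, (2), (6) and Lemma A.1 show that $K_s$ is sorted from the first step in all approximating runs with small $\eta$.

In the limit, its neurons therefore solve the same linear equation with the same initial value, so they coincide. Put $\alpha=\sqrt{m_s}\,\alpha_k$, $\beta=\sqrt{m_s}\,\beta_k$ and $F=F_s$. Then

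$$\dot\alpha=\beta^\top F,\qquad\dot\beta=\alpha F,\qquad\alpha^2=q_s+\|\beta\|^2,\qquad\beta(0)=0. \tag{7}$$

Let $\lambda=\alpha\|\beta\|=\Lambda_s$ and $\varphi=F^\top\beta/\|\beta\|$. For $\tau>0$, both $F$ and $\beta$ are positive combinations of the $z_i$ with $i\in I_s$. Hence $0\le\varphi\le\|F\|$ and

$$\dot\lambda=(\alpha^2+\|\beta\|^2)\varphi\ge0. \tag{8}$$

The key identity is

$$\dot\alpha^2+\|\dot\beta\|^2-\|F\|\dot\lambda=\big(\|F\|-\varphi\big)\big(\alpha^2\|F\|-\|\beta\|^2\varphi\big)\ge0.$$

By (2) and (3), it gives $\dot\alpha^2+\|\dot\beta\|^2\ge G_s(1-\lambda)\dot\lambda$.

The function $\lambda$ reaches $1$ or tends to $1$. Otherwise $\|\dot\beta\|\ge G_s(1-\lambda)/2$ would stay bounded away from zero, contradicting (6). So $K_s$ contributes at least

$$G_s\int_0^1(1-\lambda)\,d\lambda=G_s/2$$

to $\int_0^\infty\|\dot{\bar\theta}\|^2$. Summing over $s$ proves (i). ∎

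### B.3 Proof of part (ii)

Write $\rho=\rho(\mu)\le0.0558$, and note that $(1+\rho)\sqrt\mu=1-\rho$.

**Step I. A comparison point.** The point $v$ of least norm in the convex hull of the $z_i$ satisfies $v^\top z_i\ge\|v\|^2\ge\mu$. Thus $u=v/\|v\|$ satisfies $\sqrt\mu\le u^\top z_i\le1$. Put

$$w^*=(1+\rho)u,\qquad L_s(w)=\frac1{2n}\sum_{i\in I_s}(1-w^\top z_i)^2.$$

Then $L_s(w^*)\le\rho^2/4$.

Let $(0,\bar\tau)$ be the maximal initial interval on which both signs are sorted. It is nonempty by Appendix B.2 and $\mu>0$. On it, each sign follows (7) with $w=\alpha\beta$ and $F=-\nabla L_s(w)$. Extend these two smooth flows to all times. Along them, $X_s=L_s(w)-\rho^2/4$ is nonincreasing.

By convexity of $L_s$, the potential $V_s=\alpha^3/3-\beta^\top w^*$ satisfies

$$\dot V_s=\alpha F^\top(w-w^*)\le-\alpha X_s. \tag{9}$$

Define

$$J_s(\lambda)=\min_{R\ge0}\Big\{\tfrac13(q_s+R^2)^{3/2}-\lambda R\Big\}.$$

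The minimizer $R_s(\lambda)$ solves $R\sqrt{q_s+R^2}=\lambda$. In particular, $R_s(1-\rho)\ge0.8$ and $R_s(1+\rho)\le1$.

We always have $V_s\ge J_s(1+\rho)$ and $\alpha\ge1/2$. So (9) forces $\lim X_s\le0$. This proves (ii) if $\bar\tau=\infty$. Assume from now on that $\bar\tau<\infty$.

**Step II. Initial growth.** Let $\tau_s$ be the first time at which $\lambda=1-\rho$. Until then, $\beta$ is a positive combination of the $z_i$ with $i\in I_s$. Hence

$$z_i^\top\beta\ge\mu\|\beta\|\ \text{ for all }i,\qquad u^\top\beta\ge\sqrt\mu\,\|\beta\|.$$

By (8), $\dot\lambda\ge\mu(1-\lambda)/8\ge(1-\lambda)/10$. Therefore

$$\tau_s\le10\log(1/\rho),\qquad V_s(\tau_s)\le J_s(1-\rho). \tag{10}$$

Suppose $\tau\ge\tau_s$ and $X_s(\tau)\ge0$. Then (9) and (10) give

$$V_s(\tau)\le J_s(1-\rho)\le\alpha^3/3-(1-\rho)\|\beta\|.$$

So $u^\top\beta\ge\sqrt\mu\|\beta\|$ still holds. The triangle inequality for angles yields

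$$z_i^\top\beta\ge(2\mu-1)\|\beta\|\ge0.6\|\beta\|>0. \tag{11}$$

Here $\beta\neq0$ because $L_s$ is below its initial value.

**Step III. The cost of changing the partition.** By symmetry, suppose that the positive flow has $z_i^\top\beta(\bar\tau)=0$ for some $i$. Step II implies $X_+(\bar\tau)<0$. Let $\tau'<\bar\tau$ be the first time at which $X_+=0$.

At $\tau'$, the root mean square residual on $I_+$ is $\rho$. Thus $\lambda\ge1-\rho$, so $\tau'\ge\tau_+$ and $\|\beta\|\ge0.8$. By (11), $z_i^\top\beta(\tau')\ge0.48$. Cauchy–Schwarz now gives

$$-X_+(\bar\tau)\ge\int_{\tau'}^{\bar\tau}\|\dot\beta\|^2\ge\frac{0.23}{\bar\tau}. \tag{12}$$

Since $-X_+\le\rho^2/4$, we also have $\bar\tau\ge0.92/\rho^2\ge50\log(1/\rho)$. By (10), $\tau_-\le\bar\tau/5$.

**Step IV. The other class.** At $\tau_-$, the residuals on $I_-$ lie in $[0,1-\mu(1-\rho)]\subset[0,1/4]$. Their root mean square cannot increase. So from then on, $\lambda\ge3/4$ and $\alpha\ge\sqrt\lambda\ge0.86$.

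If $X_-(\bar\tau)>0$, integrating (9) from $\tau_-$ to $\bar\tau$ gives

$$0.86\cdot0.8\,\bar\tau X_-(\bar\tau)\le J_-(1-\rho)-J_-(1+\rho)\le2\rho R_-(1+\rho)\le0.112.$$

In every case, then, $X_-(\bar\tau)\le0.17/\bar\tau$. With (12), this shows $\mathcal L(\bar\theta(\bar\tau))<\rho^2/2$. The loss is nonincreasing by (6), so (ii) follows. ∎

## C Proof details of Theorem 5.1

### C.1 Preparation: the avalanche

Put $M_1=\mathbb Ep$, $M_2=\mathbb Ep^2$ and $h=(1-S)/N$, where $N$ will be large. We build a weighted planar dataset from

- *survivors* $(p,1-p)$, of total mass $S$;
- *groups* $(p,-p/\xi_j)$ for $j=1,\dots,N$, each of total mass $h$.

Within each part, mass is divided according to the law of $p$. The thresholds $1=\xi_0>\xi_1>\dots>\xi_N>0$ remain to be chosen.

With only the first $j$ groups present, the outputs of the neuron $(1,\xi)$ have moments

$$A_j(\xi)=S\,\mathbb E[p+\xi(1-p)]+hM_1\sum_{l=1}^j(1-\xi/\xi_l)_+,$$

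$$B_j(\xi)=S\,\mathbb E\big[(p+\xi(1-p))^2\big]+hM_2\sum_{l=1}^j(1-\xi/\xi_l)_+^2.$$

The best multiple of this neuron reduces the weighted squared error by $\Phi_j=A_j^2/B_j$. Primes denote left derivatives at thresholds.

**Lemma C.1.** *For large $N$, the thresholds can be chosen so that $\Phi_N'>0$ on $[0,1)$. Also $\Phi_N'(1)=0$.*

*Proof.* On $[0,\xi_j]$, the function $A_j$ is affine and $\sqrt{B_j}$ is convex. For fixed $\xi\in[0,\xi_j)$, the function $A_j-\sqrt{\Phi_j(\xi)}\sqrt{B_j}$ is therefore concave there, and it vanishes at $\xi$. Hence

$$\Phi_j'(\xi)\le0\quad\Longrightarrow\quad\Phi_j\le\Phi_j(\xi)\ \text{ on }[\xi,\xi_j]. \tag{13}$$

Define

$$P_j(\xi)=\frac{\xi A_j\Phi_j'}{hM_1\Phi_j}=\frac{\xi}{hM_1}\Big(2A_j'-\frac{A_jB_j'}{B_j}\Big).$$

We choose the thresholds inductively, maintaining

$$\Phi_j'>0\text{ on }[0,1),\qquad P_j\le3\text{ on }[\xi_j,1],\qquad P_j(\xi_j)\le1. \tag{14}$$

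By Cauchy–Schwarz, $\Phi_0\le S$, with equality only at $\xi=1$. Thus $\Phi_0'(1)=0$, and (13) gives (14) for $j=0$.

Let $j<N$. We first show that $P_j$ reaches $3$ in $(0,\xi_j)$. Otherwise $P_j\le3$ on $(0,1]$. Since $A_j\ge SM_1$, this gives $(\log\Phi_j)'\le3h/(S\xi)$, and so

$$S=\Phi_j(1)\le h^{-3h/S}\,\Phi_j(h).$$

Put $W_a=S+h\sum_{l=1}^j(1-h/\xi_l)_+^a$ for $a=1,2$. Then $A_j(h)\le(M_1+h)W_1$ and $B_j(h)\ge M_2W_2$. Also $W_1^2\le W_2$, because the total mass is at most $1$. Therefore

$$S\le h^{-3h/S}(M_1+h)^2/M_2.$$

The right side does not depend on $j$, and it tends to $Q<S$ as $h\to0$. This is a contradiction for large $N$.

Let $\xi_{j+1}$ be the largest point of $(0,\xi_j)$ where $P_j=3$. Adding group $j+1$ changes nothing to the right of $\xi_{j+1}$. At $\xi_{j+1}$, it leaves $A,B,B'$ unchanged and lowers $A'$ by $hM_1/\xi_{j+1}$. So $P_{j+1}(\xi_{j+1})=1$.

Finally, suppose $\Phi_{j+1}'\le0$ somewhere in $[0,\xi_{j+1})$. Then $\Phi_{j+1}$ would increase strictly after the last such point, contradicting (13). This proves (14) for $j+1$. ∎

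### C.2 Dynamics of one planar neuron

Fix these thresholds, and multiply all second coordinates by a small $\varepsilon>0$. Denote the resulting vectors by $\zeta$ and their weighted average by $\langle\cdot\rangle$. For $q\in[1/4,3/4]$, consider (7) with $q_s=q$, $w=\alpha\beta$ and

$$F(w)=\tfrac12\big\langle(1-w^\top\zeta)\,\mathbf 1\{w^\top\zeta>0\}\,\zeta\big\rangle. \tag{15}$$

At $\tau=0$, all vectors count as active.

**Lemma C.2.** *For sufficiently small $\varepsilon$, independent of $q$, this system has a piecewise smooth solution with the following properties.*

1. *For $\tau>0$, the first coordinate of $\beta$ is positive and the survivors are active.*
2. *Each group is active until a finite crossing time, and its preactivations are negative afterwards. These times are distinct.*
3. *At each crossing, the force $F^-$ that counts the group as active satisfies $\zeta^\top F^-<0$ on that group.*
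4. *The vector $w$ converges to $w_\infty=(1,1/\varepsilon)$. The loss $\frac14\langle(1-(w^\top\zeta)_+)^2\rangle$ decreases strictly to $(1-S)/4$.*

*Proof.* Let $u=(\cos\omega,\sin\omega)$. In this proof, $A=\langle(u^\top\zeta)_+\rangle$ and $B=\langle(u^\top\zeta)_+^2\rangle$ are functions of $\omega$. Then

$$\Phi:=A^2/B=\Phi_N(\varepsilon\tan\omega).$$

Group $j$ dies at the angle $\arctan(\xi_j/\varepsilon)$. Put $\omega_*=\arctan(1/\varepsilon)$, and let $\omega_0$ be the angle of $g=\langle\zeta\rangle$. Note that $\varepsilon\tan\omega_0=O(\varepsilon^2)$. Choose $\varepsilon$ so small that

- all $\zeta$ have norm below $1$ and angle in $(-\pi/8,\pi/8)$;
- all death angles exceed $\pi/8$;
- $\Phi'>0$ on $[\omega_0,\omega_*)$.

Then $A'<0$ on $(\omega_0,\omega_*]$. Indeed, $A'=-\|g\|\sin(\omega-\omega_0)$ before the first death, and afterwards $\zeta^\top u'<0$ for every $\zeta$.

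Write $w=\lambda u$, and put $U=A-\lambda B$ and $W=A'-\lambda B'/2$. Direct calculation gives $2F=Uu+Wu'$ and

$$\dot\lambda=\tfrac12(\alpha^2+\|\beta\|^2)U,\qquad\dot\omega=\frac{\alpha W}{2\|\beta\|},\qquad\frac{B^2\Phi'}{A}=2BW-B'U. \tag{16}$$

We claim that $U,W>0$ for all $\tau>0$. The flow leaves the origin at angle $\omega_0$, with $U=\|g\|$. Since $A'(\omega_0)=0<\Phi'(\omega_0)$, we have $B'(\omega_0)<0$. Taylor expansion gives

$$\tfrac12\|\beta\|W=\det(\beta,F)=-\tfrac1{32}q^{3/2}\|g\|^2B'(\omega_0)\tau^2+O(\tau^3).$$

So the claim holds for small $\tau$.

While it holds, $\omega$ increases and $\lambda B'/2=A'-W<0$. By (16), $\Phi'>0$, so $\omega$ cannot reach $\omega_*$. When a group dies, $U$ is continuous and $W$ jumps upwards, so the flow continues across the boundary.

Suppose that $U$ or $W$ vanishes for a first time, computed with the current active set. We still have $B'<0$ there. There are three cases.

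- If $W=0<U$, then $\dot W=-\dot\lambda B'/2>0$. This is impossible at a first zero.
- If $U=0<W$, then $\dot U=(W-\lambda B'/2)\dot\omega>0$. This is also impossible.
- If $U=W=0$, a smooth autonomous system has reached a rest point in finite time. This contradicts uniqueness.

The claim follows. Thus $\omega<\omega_*$ and $\lambda<A/B$ increase to finite limits, and (16) forces $U,W\to0$. The left derivative of $\Phi$ vanishes at the limiting angle, so that angle is $\omega_*$. There $\lambda=A/B$ gives $w=w_\infty$, which fits the survivors exactly.

This proves 1, 2 and 4. At a crossing, $\zeta^\top u=0$, so $\zeta^\top F^-=W\zeta^\top u'/2<0$. This is 3. ∎

### C.3 Lifting to unit vectors

Take $n$ such that $n/2$ times each planar mass is an integer. Assign the planar vectors to the indices of each class in these proportions. Set

$$c_i=(\zeta_1,\zeta_2,0)\quad(i\in I_+),\qquad c_i=(\zeta_1,0,\zeta_2)\quad(i\in I_-).$$

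The coordinate $\zeta_2$ takes both signs. So we can fix positive weights $\nu$, depending only on $\zeta$, with $\langle\nu\zeta_2\rangle=0$. Then $\sum_iy_i\nu_ic_i=0$.

Let $D_i=\sqrt{1-\|c_i\|^2}$, and let $\psi\in\mathbb R^n$ be the unit vector proportional to $(y_i\nu_iD_i)_i$. With $e_i$ the standard basis of $\mathbb R^n$, define

$$\tilde z_i=\big(c_i,\ D_i(e_i-\psi_i\psi)\big)\in\mathbb R^3\oplus\mathbb R^n,\qquad z_i=\tilde z_i/\|\tilde z_i\|,\qquad x_i=y_iz_i.$$

Up to scaling, the only linear relation among the inputs is $\sum_i\nu_i\|\tilde z_i\|x_i=0$. Identify their span with $\mathbb R^{n-1}$. The relation has positive coefficients, so every nonzero $v$ in the span has $v^\top x_j>0$ for some $j$. Its coefficients have equal sums on the two classes, so the labels are a linear function of the inputs.

Since $\psi_i=O(n^{-1/2})$, we have

$$z_i^\top z_j\ge p_1^2-O(\varepsilon^2+1/n),\qquad\Gamma=M_1+O(\varepsilon+n^{-1/2}).$$

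Fix $\varepsilon$ small enough. For all large $n$, the data then have the properties stated in Theorem 5.1, with $\mu_0=\min z_i^\top z_j$.

Let superscripts $\parallel$ and $\perp$ denote the components in $\mathbb R^3$ and $\mathbb R^n$. Below, $c,C>0$ are independent of $n,m,\eta$. The construction gives

$$z_i^\parallel=c_i+O(1/n),\qquad c\|r\|\le\Big\|\sum_ir_iz_i^\perp\Big\|\le C\|r\|. \tag{17}$$

The upper bound holds for all $r\in\mathbb R^n$. The lower bound holds for $r$ supported on one class, since each class carries half of $\|\psi\|^2$.

### C.4 GD follows the avalanche

Suppose no choice of $n,\eta_0,\tau_1$ gives (a)–(c). Then there is a sequence of runs, with $n\to\infty$, $\eta\to0$ and arbitrary widths, whose $l$-th member violates (a)–(c) with $\tau_1=l$. Pass to a subsequence along which $q_\pm$ converge. We will show that all late runs satisfy (a)–(c) with one fixed $\tau_1$, a contradiction.

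For $k\in K_s$, put $(\bar\alpha_k,\bar\beta_k)=\sqrt{m_s}(\alpha_k,\beta_k)$. These variables obey (1). The output is a difference of two averages over neurons, so the estimates below do not depend on $m$.

The *reference* for $K_s$ is the flow of Lemma C.2 with $q=\lim q_s$, embedded in the plane of class $s$. By property 1, it is strictly inactive on the other class for $\tau>0$. Let $\Delta(t)$ be the largest distance between a normalized neuron and its reference at time $\eta t$.

**Lemma C.3.** *For every fixed $H$, $\max_{t\le H/\eta}\Delta(t)\to0$.*

*Proof.* It suffices to work while $\Delta\le1$. Then the residuals are bounded and each neuron moves $O(\eta)$ per step.

Call a step *regular* if it contains no crossing time and every neuron has the active set of its reference. At such a step, (17) shows that $F_k$ differs from (15) by $O(\Delta+n^{-1/2})$. Hence

$$\Delta(t+1)\le(1+C\eta)\Delta(t)+C\eta(\eta+n^{-1/2}).$$

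Any other step increases $\Delta$ by at most $C\eta$. By Grönwall's inequality, $\Delta\to0$ as long as the irregular steps have total duration $o(1)$. We check this on successive time intervals.

*At the start.* On a short fixed interval, $\Lambda_\pm<1$ and all $\alpha_k>0$. By (2) and Lemma A.1, every step there except the first is regular.

*Between crossings.* On a compact interval avoiding $0$ and the crossing times, the reference preactivations are bounded away from zero. For large $n$, every step is then regular while $\Delta$ is below a fixed constant. So $\Delta\to0$ propagates across the interval. Since speeds are bounded, it propagates up to the next crossing time.

*Across a crossing.* Consider a fixed short window after that time. All neurons stay close to their reference values at the crossing. So for each sign, only its crossing group can have the wrong activation.

The residuals of that group are close to $1$, and all $z_i^\top z_j$ are positive. For $i$ in the group and $k$ of the same sign, $z_i^\top F_k$ is therefore largest when the entire group is active. Property 3 then gives $z_i^\top F_k\le-c$ throughout the window, whatever the activations within the group.

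The preactivations $\bar\beta_k^\top z_i$ are $o(1)$ at the crossing, uniformly in $k$ and $i$. They become negative after time $o(1)$ and stay negative in the window. Thus the irregular steps have duration $o(1)$.

There are at most $2N$ crossing times, so the lemma follows by induction. ∎

### C.5 The lost samples never return

Choose a fixed $R>0$ with the following property for large $n$. If all normalized neurons are within $R$ of their reference limits, then $\bar\alpha_k\ge1/4$, no preactivation vanishes, and each neuron is active exactly on the survivors of its class. In this convex region,

$$\mathcal L=\frac{1-S}2+\frac{\ell_+^2+\ell_-^2}2,\qquad\ell_s^2=\frac1n\sum_{\text{survivors }i\in I_s}r_i^2. \tag{18}$$

Each $\ell_s^2$ depends only on $K_s$, and its Hessian in $\theta$ is bounded by $C$.

Fix $s$, write $\ell=\ell_s$, and let $F$ be the common force on $K_s$. A step moves each normalized neuron of $K_s$ by at most $C\eta\|F\|$. For small $\eta$, a step starting within $R/2$ of the limits stays in the region and satisfies $\ell(t)^2-\ell(t+1)^2\ge c\eta\|F\|^2$. Hence, when $F\neq0$,

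$$\eta\|F\|\le C\,\frac{\ell(t)}{\|F\|}\,\big(\ell(t)-\ell(t+1)\big). \tag{19}$$

We need two estimates for $F$. First, (17) gives

$$c\ell/\sqrt n\le\|F^\perp\|\le C\ell/\sqrt n. \tag{20}$$

Second, let $w=\sum_{k\in K_s}\alpha_k\beta_k$. On the survivors,

$$r_i=(w_\infty-w^\parallel)^\top c_i-(w^\perp)^\top z_i^\perp+O(1/n).$$

By (17), the last two terms have root mean square at most $C(1/n+\|w^\perp\|/\sqrt n)$. The first term is constant on each of the two survivor types, whose vectors $c_i$ are linearly independent. Therefore

$$\|F\|\ge\|F^\parallel\|\ge c\ell-C\big(1/n+\|w^\perp\|/\sqrt n\big). \tag{21}$$

Fix $\delta>0$, small compared with $R$ and the constants in (19)–(21). Choose $\tau_1$ at which both references are within $\delta/2$ of their limits. By Lemma C.3, at $t_1=\lfloor\tau_1/\eta\rfloor$ all neurons of a late run are within $\delta$ of those limits, and $\ell\le C\delta$.

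By (17), each earlier step changed $\bar\beta_k^\perp$ by $O(\eta/\sqrt n)$. So $\|\bar\beta_k^\perp(t_1)\|\le C_1/\sqrt n$, where $C_1$ may depend on $\tau_1$. We now follow the run for as long as it stays within $R/2$ of the limits.

**Stage I: $\ell\ge n^{-3/4}$.** As long as all $\|\bar\beta_k^\perp\|\le(C_1+1)/\sqrt n$, (21) gives $\|F\|\ge c\ell/2$ for large $n$. Summing (19) yields $\sum\eta\|F\|\le C\delta$, and hence $\sum\eta\ell\le C\delta$. By (20), the components $\bar\beta_k^\perp$ move by at most $C\delta/\sqrt n\le1/\sqrt n$. So the assumed bound persists throughout this stage.

**Stage II: $\ell<n^{-3/4}$.** Since $\ell$ is nonincreasing, the run never returns to Stage I. Equations (19) and (20) give $\sum\eta\|F\|\le Cn^{-1/4}$.

Thus every neuron of either sign stays within $C\delta+Cn^{-1/4}<R/2$ of its reference limit. The run never leaves the region. This proves (b), with $I_0$ the union of the groups.

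The path has finite length, so GD converges. By (20), $\ell_\pm\to0$. By (18), the limit is a local minimum, which proves (c).

Finally, (18) gives (a) for $t\ge t_1$. On $[0,\tau_1]$, the total reference loss exceeds $(1-S)/2$ by a fixed positive amount, so Lemma C.3 gives (a) there too. This contradicts the choice of the runs and proves Theorem 5.1. ∎

### C.6 Proof of Corollary 5.2

The upper bounds follow from Theorem 4.2. For the last row, note that $z_i^\top z_j\ge\mu$ implies $\Gamma\ge\sqrt\mu$.

On the data of Theorem 5.1, every limit trajectory vanishes on $I_0$ after time $\tau_1$. Hence $2\mathcal L\ge\operatorname{Err}\ge1-S$ from then on, and $S$ can be arbitrarily close to $Q$.

For the first row, let $p_1\to0$ and $p_2\to1$, with $\mathbb Ep$ decreasing to $\Gamma_0$. Then $Q\to\Gamma_0$.

For the other rows, let $p_1\downarrow\sqrt\mu$, $p_2\to1$ and $\mathbb P(p=p_2)\to\sqrt\mu/(1+\sqrt\mu)$. Then

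$$\mathbb Ep\to\frac{2\sqrt\mu}{1+\sqrt\mu},\qquad\mathbb Ep^2\to\sqrt\mu,\qquad Q\to\frac{4\sqrt\mu}{(1+\sqrt\mu)^2}=1-\rho(\mu)^2.$$

In each case, take $\epsilon$ small enough that the dataset belongs to the required family. ∎
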